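\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\htau}{\hat{\bar\tau}}
\allowdisplaybreaks
\begin{document}

\title{Time series experiments and impulse responses:\\
all lags for the price of one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the central limit theorem of Bojinov and Shephard for time series
experiments from one fixed lag to all lags at once, with no restriction on
carryover. We study lagged effects that average later treatments over the
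design. In an experiment of length $T$, the estimation errors at lags
$p\le T/2$ are simultaneously of order $\sqrt{(p+1)/T}$, with no logarithmic
factor. We characterize the weights under which the whole error sequence obeys
a central limit theorem, and give a conservative band whose critical value does
not grow with the number of lags. For outcomes in $[-1,1]$ and fair coin
assignment, the minimax risk for the largest squared error over $P$ lags is
asymptotically $4P/T$, the same as for the last lag alone. For the sum of the
squared errors it is of order $(P/T)\log\min(P,T/P)$. The impulse response can
therefore be estimated consistently exactly when $P=o(T)$.
\end{abstract}

\section{Introduction}

When a single unit is randomized repeatedly, a treatment may move outcomes long
after it is given. The natural summary is an impulse response, which lists the
causal effect at each lag. \cite{BS} showed how to define and estimate lagged
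effects without limiting how outcomes depend on past treatments. Their main
inferential result, Theorem 3 in the arXiv version, gives $\sqrt T$ consistency
and a central limit theorem (CLT). It is stated for lag zero and indicated for
any one fixed lag. It does not cover an impulse response whose length grows
with the experiment.

In this paper, we treat all lags together. We prove a finite sample bound on
the largest scaled error, a CLT for the entire sequence of errors, and a
simultaneous confidence band. We then show that the rates cannot be improved by
any estimator. Unrestricted carryover can raise the mean squared error at lag
$p$ to order $p/T$. Adding these worst cases over $P$ lags gives $P^2/T$, which
suggests that only $o(\sqrt T)$ lags can be estimated jointly. In fact $o(T)$
lags can.

The reason is that the worst cases cannot occur together. To inflate the error
at lag $p$, the effects of today's treatment must line up with the past
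treatments shifted by $p$. Randomization makes different shifts almost
orthogonal, so the lags have to share a single budget, the total variance of
the outcomes.

We use the potential outcome paths of \cite{Robins}, and all probabilities come
from the assignment. Section \ref{S:other} compares our results with the recent
literature, in particular \cite{LD}, and credits the tools we borrow.

Sections \ref{S:paths} and \ref{S:effects} set out the experiment and the
estimands. Section \ref{S:est} bounds the estimation errors. Section
\ref{S:inf} gives the CLT and the band, and Section \ref{S:opt} the minimax
results. Section \ref{S:con} concludes. The longer proofs are in the Appendix.

\section{Treatment paths and potential outcomes}\label{S:paths}

At times $t=1,\dots,T$ the unit receives $W_t\in\{0,1\}$. The potential
outcomes $Y_t(w_{1:t})$ are fixed numbers, and we observe $Y_t=Y_t(W_{1:t})$.
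Let $\F_t$ be generated by $W_{1:t}$. It is trivial for $t\le0$ and equals
$\F_T$ for $t>T$. Write $\pi_t=\Pr(W_t=1\mid\F_{t-1})$.

\begin{assumption}[Non-anticipating, probabilistic treatment]\label{A:1}
The propensity $\pi_t$ is a known function of $W_{1:t-1}$ and
$Y_1,\dots,Y_{t-1}$, and $\pi_t(1-\pi_t)\ge v>0$.
\end{assumption}

\begin{assumption}[Bounded outcomes]\label{A:2}
For all $t$ and $w_{1:t}$, $|Y_t(w_{1:t})|\le1$.
\end{assumption}

Both assumptions hold throughout. Bounds of this kind already underlie the
fixed lag theory, and are stated explicitly by \cite{BRS}. The design and the
potential outcomes may change with $T$, but $v$ is fixed. The lead case is the
``fair coin,'' where $\pi_t=1/2$ and $v=1/4$. We put
\[
\eps_t=2W_t-1,\qquad D_t=W_t-\pi_t,\qquad Z_t=\frac{D_t}{\pi_t(1-\pi_t)},
\]
with $Y_t=Z_t=0$ outside $1\le t\le T$. The $Z_t$ are martingale differences,
and for $1\le t\le T$
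\[
|Z_t|\le1/v,\qquad \E(Z_t^2\mid\F_{t-1})\le1/v,\qquad \E(|Z_t|\mid\F_{t-1})=2.
\]
Constants $C$ depend only on $v$ and may change from line to line. We write
$\|\cdot\|_k$ for the $\ell^k$ norm and $\|\cdot\|$ for $\|\cdot\|_2$.

\section{Causal effects at every lag}\label{S:effects}

\begin{definition}[$p$ lag effect under the design]
For $p<t\le T$ let
\[
\tau_{t,p}=\E(Y_t\mid\F_{t-p-1},W_{t-p}=1)-\E(Y_t\mid\F_{t-p-1},W_{t-p}=0),
\]
and let $\tau_{t,p}=0$ for other $t$. Its temporal average is
$\bar\tau_p=(T-p)^{-1}\sum_t\tau_{t,p}$.
\end{definition}

For $p=0$ this is the contemporaneous effect of \cite{BS}. For the fair coin it
is their $p$ lag effect with uniform weights,
\begin{equation}\label{E:unif}
2^{-p}\sum_{w\in\{0,1\}^p}\{Y_t(W_{1:t-p-1},1,w)-Y_t(W_{1:t-p-1},0,w)\}.
\end{equation}
For other independent assignments it is their effect with $w$ weighted by its
probability. For adaptive designs it is a path specific version of the lagged
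effect of \cite{Bor}. Some link between the weights and the design is
unavoidable at long lags.

\begin{example}\label{Ex:1}
Let $\pi_t=1/4$, but keep the uniform weights (\ref{E:unif}). For a fixed sign
$\xi$ and $t>p$, set $Y_t=\xi\eps_{t-p}$ if the mean of $W_{t-p+1:t}$ exceeds
$3/8$, and let all other outcomes be zero. As $p\to\infty$, (\ref{E:unif})
tends to $2\xi$. By Hoeffding's inequality, every observed outcome is zero with
probability at least $1-T\exp(-p/32)$. No estimator is consistent once
$p\ge33\log T$.
\end{example}

\section{Experiments and estimation}\label{S:est}

\subsection{The estimation error as a convolution}

The Horvitz-Thompson estimator is $\hat\tau_{t,p}=Z_{t-p}Y_t$, which has mean
$\tau_{t,p}$ given $\F_{t-p-1}$. Its average and its cumulative error are
\[
\htau_p=\frac1{T-p}\sum_t\hat\tau_{t,p},\qquad M_p=(T-p)(\htau_p-\bar\tau_p),
\]
with $M_p=0$ for $p\ge T$. Theorem 1 in the arXiv version of \cite{BS} asserts
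that the errors $\hat\tau_{t,p}-\tau_{t,p}$ are uncorrelated over time. This is
true at lag zero, but not in general.

\begin{example}\label{Ex:2}
Use the fair coin and fix $p$. For $t>p$ let $b(t)$ be the largest multiple of
$p+1$ not exceeding $t$, and set $Y_t=\eps_{t-p}\eps_{b(t)}$. Earlier outcomes
are zero. Then $\hat\tau_{t,p}=2\eps_{b(t)}$, and $\tau_{t,p}=0$ because
$b(t)\ge t-p$. The errors are constant on blocks of length $p+1$. If $p=o(T)$,
then $M_p/\sqrt{4(p+1)T}\overset{d}{\to}N(0,1)$.
\end{example}

We recover a martingale by grouping the error according to the assignment that
produced it.

\begin{lemma}\label{L:rep}
Let $m_{s,p}(w)=\E(Y_{s+p}\mid\F_{s-1},W_s=w)$ and
$\mu_{s,p}=m_{s,p}(1)/\pi_s+m_{s,p}(0)/(1-\pi_s)$, so that
$|\mu_{s,p}|\le1/v$. Then
\begin{equation}\label{E:rep}
M_p=\sum_{s=1}^TD_s\kappa_{s,p},\qquad
\kappa_{s,p}=\mu_{s,p}+\sum_{j=0}^{p-1}\tau_{s+j,j}Z_{s+j-p},
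\end{equation}
where $\kappa_{s,p}$ is $\F_{s-1}$-measurable. Moreover, for each $t$,
\begin{equation}\label{E:budget}
v\sum_{p\ge0}\E\tau_{t,p}^2\le
\sum_{s=1}^t\E\{\pi_s(1-\pi_s)\tau_{t,t-s}^2\}=\Var(Y_t)\le1.
\end{equation}
\end{lemma}

Proof. Given $\F_{s-1}$, a function $g(W_s)$ differs from its mean by
$D_s\{g(1)-g(0)\}$. Hence
$\E(Y_t\mid\F_s)-\E(Y_t\mid\F_{s-1})=D_s\tau_{t,t-s}$, and orthogonality of
these increments gives (\ref{E:budget}). Next, write
$\hat\tau_{t,p}-\tau_{t,p}$ as the sum over $s=t-p,\dots,t$ of the increments
of $\E(Z_{t-p}Y_t\mid\F_s)$. The first increment is $D_s\mu_{s,p}$ and the
others are $D_s\tau_{t,t-s}Z_{t-p}$. Sum over $t$ and put $j=t-s$.
\hfill$\square$

\subsection{All lags at once}

The sum in $\kappa_{s,p}$ convolves the future effects of $W_s$ with the past
treatments. The next lemma says that, after scaling and up to a small
remainder, this convolution does not increase Euclidean length.

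\begin{lemma}\label{L:split}
Fix integers $r\ge1$ and $0\le P<T$, and let $x_p=M_p\sqrt{v/(p+r)}$ for
$0\le p\le P$. Then $x=U+R$, where $U=\sum_sD_sh_s$, each
$h_s\in\mathbb R^{P+1}$ is $\F_{s-1}$-measurable, and
\[
\|h_s\|^2\le\sum_{j=0}^{P-1}\tau_{s+j,j}^2,\qquad
\E\|R\|_\infty^2\le Cr^{-1/5}T.
\]
\end{lemma}

Proof. See Appendix \ref{P:split}.

\begin{theorem}[Uniform error bound]\label{T:max}
For all integers $T,r\ge1$,
\[
\left(\E\max_{0\le p<T}\frac{M_p^2}{p+r}\right)^{1/2}
\le\left(\frac1v\sum_{t=1}^T\Var(Y_t)\right)^{1/2}+Cr^{-1/10}\sqrt T.
\]
In particular,
$\E\max_{p\le T/2}\{T(\htau_p-\bar\tau_p)^2/(p+1)\}\le C$.
\end{theorem}

Proof. Take $P=T-1$ in Lemma \ref{L:split}. We have
$\|x\|_\infty\le\|U\|+\|R\|_\infty$, while (\ref{E:budget}) gives
$\E\|U\|^2=\sum_s\E\{\pi_s(1-\pi_s)\|h_s\|^2\}\le\sum_t\Var(Y_t)$. The last
claim is the case $r=1$. \hfill$\square$
\medskip

The leading term is attained asymptotically by the single lag in Example
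\ref{Ex:2} when $1\ll r\ll p\ll T$. Taking the maximum over all other lags
adds nothing to it.

\subsection{Stepped and path free effects}

\cite{BS} reduce the dependence of an estimand on the observed path by also
averaging over $q$ earlier treatments. With weights given by the design, this
``stepped'' effect is $\tau^{(q)}_{t,p}=\E(\tau_{t,p}\mid\F_{t-p-q-1})$. Write
$\bar\tau_p^{(q)}$ for its temporal average. Averaging over the whole past
gives the path free effect $\E\bar\tau_p$.

We will repeatedly use the following fact. If the vectors $\xi_t$ are
$\F_t$-measurable and $\E(\xi_t\mid\F_{t-k})=0$, then
\begin{equation}\label{E:res}
\E\Big\|\sum_t\xi_t\Big\|^2\le k\sum_t\E\|\xi_t\|^2,
\end{equation}
since the terms within each residue class modulo $k$ are orthogonal.

\begin{lemma}\label{L:step}
For each $q\ge0$,
$\E\sum_{p<T}(T-p)^2(\bar\tau_p-\bar\tau_p^{(q)})^2\le qT/v$. If the $W_t$ are
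independent and $\rho_q=T^{-1}\sum_t\E\Var(Y_t\mid W_{t-q:t})$, then
\[
\E\sum_{p<T}(T-p)^2(\bar\tau_p-\E\bar\tau_p)^2\le2\{(q+1)T+\rho_qT^2\}/v.
\]
\end{lemma}

Proof. For the first claim, trivial at $q=0$, apply (\ref{E:res}) with $k=q$ at
each lag and then use (\ref{E:budget}). For the second, write
$Y_t=Y_t'+Y_t''$ with $Y_t'=\E(Y_t\mid W_{t-q:t})$. The vector
$(\tau_{t,p})_p$ is linear in $Y_t$, and the variance identity in
(\ref{E:budget}) applies to each part. The first part depends only on
$W_{t-q:t}$, so its centered sum has mean square at most $(q+1)T/v$ by
(\ref{E:res}). For the second part the Cauchy-Schwarz inequality gives
$T\sum_t\Var(Y_t'')/v=\rho_qT^2/v$. \hfill$\square$
\medskip

Thus the cost of changing the estimand is paid once, rather than once per lag.

\section{Randomization inference for the impulse response}\label{S:inf}

\subsection{A central limit theorem for the whole sequence}

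Fix weights $\omega_p\ge0$. Let $c_0$ be the space of sequences tending to
zero, with the supremum norm.

\begin{theorem}[Uniform CLT]\label{T:clt}
Suppose that, for each fixed $p,p'$ with $\omega_p\omega_{p'}>0$, there is a
constant $\Omega_{pp'}$ such that
\begin{equation}\label{E:stab}
\frac1T\sum_{s=1}^T\pi_s(1-\pi_s)\kappa_{s,p}\kappa_{s,p'}\to\Omega_{pp'}
\quad\text{in probability}.
\end{equation}
If $\omega_p\sqrt p\to0$, then $(\omega_pM_p/\sqrt T)_{p\ge0}$ converges in
distribution in $c_0$ to a centered Gaussian sequence with covariances
$\omega_p\omega_{p'}\Omega_{pp'}$. If $\omega_p\sqrt p\not\to0$, there are fair
coin experiments satisfying (\ref{E:stab}) for which the sequence is not tight
in $c_0$.
\end{theorem}

Proof. See Appendix \ref{P:clt}.
\medskip

When $\omega=(1,0,0,\dots)$, condition (\ref{E:stab}) is the variance condition
of \cite{BS}, and the conclusion is their CLT.

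\subsection{A conservative simultaneous band}

The matrix $\Omega$ involves unobserved potential outcomes. The following band
needs neither $\Omega$ nor condition (\ref{E:stab}). Let
$S_T^2=T^{-1}\sum_t(Y_t-\bar Y)^2$ be the sample variance of the outcomes, and
let $G\sim N(0,1)$.

\begin{theorem}[Simultaneous band]\label{T:band}
Let $1\le P=o(T)$, and suppose that $S_T\le\gamma+o_p(1)$ for a constant
$\gamma>0$; this always holds with $\gamma=1$. Let $c>a>0$ and
$\alpha>\E(|G|-a)_+^2/(c-a)^2$. There is an $r_0$, depending only on
$v,\gamma,a,c,\alpha$, such that for all integers $r\ge r_0$
\[
\liminf_{T\to\infty}\Pr\left(|\htau_p-\bar\tau_p|\le
\frac{c\gamma\sqrt{(p+r)T/v}}{T-p}\ \text{ for all }p\le P\right)\ge1-\alpha.
\]
If $S_T\to\gamma$ in probability, $S_T$ can replace $\gamma$ in the band.
\end{theorem}

Proof. See Appendix \ref{P:band}.
\medskip

Since $\E(|G|-1.7)_+^2<0.027$, the value $c=2.44$ gives a 95\% band, however
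many lags are reported. By Example \ref{Ex:2}, with $\gamma=1$ no value below
$1.96$ works even for one long lag. Rejecting when the band excludes zero
somewhere gives a conservative test of $\bar\tau_0=\dots=\bar\tau_P=0$.

\section{Optimal rates}\label{S:opt}

For a given design, define the minimax risks
\begin{align*}
\R_{\rm last}&=\inf\sup\E(\check\tau_P-\bar\tau_P)^2,\\
\R_{\max}&=\inf\sup\E\max_{p\le P}(\check\tau_p-\bar\tau_p)^2,\\
\R_{\rm sum}&=\inf\sup\E\sum_{p\le P}(\check\tau_p-\bar\tau_p)^2.
\end{align*}
The infima are over all estimators $\check\tau$, and the suprema are over all
potential outcomes obeying Assumption \ref{A:2}.

\subsection{The largest error}

\begin{theorem}[Exact minimax constant]\label{T:sup}
Let $P\to\infty$ with $P=o(T)$. For any designs obeying Assumption \ref{A:1},
\[
\{4-o(1)\}\frac PT\le\R_{\rm last}\le\R_{\max}\le
\Big\{\frac1v+o(1)\Big\}\frac PT,
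\]
and $\htau$ satisfies the upper bound. For the fair coin, both risks are
$\{4+o(1)\}P/T$.
\end{theorem}

Proof. The upper bound is Theorem \ref{T:max} with $r=\lceil\sqrt P\rceil$. For
the lower bound see Appendix \ref{P:sup}.

\subsection{The total squared error}

For $\R_{\rm sum}$ a logarithm does appear. The outcomes can oscillate at
whichever frequency happened to be strongest in the recent treatments, and this
disturbs many lags together. To limit the damage we discard such frequencies.
Let $I_b=\{t:(b-1)P<t\le bP\}$. For $\zeta$ on the unit circle put
\[
\mathcal Y_b(\zeta)=\sum_{t\in I_b}Y_t\zeta^t,\qquad
\mathcal Z_b(\zeta)=\sum_{s\in I_{b-1}\cup I_b}Z_s\zeta^{-s},\qquad
V_{b,p}^\lambda=\int\mathcal Y_b\mathcal Z_b\,\zeta^{-p}\,
1_{|\mathcal Z_b|^2\le\lambda P},
\]
where integrals are with respect to normalized arc length. These numbers are
real, and $V_{b,p}^\infty=\sum_{t\in I_b}\hat\tau_{t,p}$ for $0\le p\le P$. The
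``trimmed estimator'' is
\[
\tilde\tau_p=\frac1{T-p}\sum_bV_{b,p}^\lambda,\qquad
\lambda=8v^{-2}\log(T/P).
\]

\begin{theorem}[Minimax rate]\label{T:sum}
Let $P\to\infty$ with $P=o(T)$. For all designs and potential outcomes, and all
large $T$,
\[
\E\sum_{p\le P}(\htau_p-\bar\tau_p)^2\le C\frac PT\log P,\qquad
\E\sum_{p\le P}(\tilde\tau_p-\bar\tau_p)^2\le C\frac PT\log\frac TP.
\]
For the fair coin, the worst case risk of $\htau$ has exact order
$(P/T)\log P$, and
\[
\R_{\rm sum}\asymp\frac PT\log\min\Big(P,\frac TP\Big).
\]
\end{theorem}

Proof. See Appendix \ref{P:sum}.
\medskip

Since $\R_{\max}\le\R_{\rm sum}$ and both increase with $P$, Theorems
\ref{T:sup} and \ref{T:sum} show that either risk tends to zero if and only if
$P=o(T)$. Under the fair coin, the worst case total squared error of the
untrimmed estimator vanishes only if $P\log P=o(T)$.

\section{Connection to other work}\label{S:other}

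\subsection{Bojinov, Shephard and coauthors}

\cite{BRS} carry the fixed lag CLT over to panels, and \cite{Ham} give
confidence sequences for the contemporaneous effect. The latter are uniform in
time, whereas our results are uniform in the lag. \cite{Zeng} and \cite{GL}
both note that the martingale difference property does not extend
automatically to lagged estimands. The first paper handles first order
carryover, and the second works under decaying dependence.

\subsection{Lin and Ding}

The closest results we know on a growing number of lags are those of \cite{LD}.
They estimate path free effects by least squares under independent assignment,
averaging every lag over the same range of times. Their Theorem 3.1 gives
consistency in Euclidean norm if $P^2/T\to0$ and one of two conditions holds:
carryover ends after $m$ periods and $Pm/T\to0$, or $P\sum_k\theta_k/T\to0$.
Here $\theta_k$ is the largest mean absolute change in an outcome when the
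treatments at least $k$ periods earlier are redrawn. Their CLT is for a linear
combination of lags, with $P$ fixed or with $m^4/T\to0$ and $P^4/T\to0$.

In our notation $\rho_m=0$ in the first case, and $\rho_{k-1}\le\theta_k$ in
the second. So Theorem \ref{T:sum} and Lemma \ref{L:step} give consistency of
$\tilde\tau$ for the path free effects when $P/T\to0$ and either $m/T\to0$ or
$\sum_k\theta_k/T\to0$. For the path dependent effects we need no condition on
carryover.

\subsection{Model based approaches}

\cite{ACH} prove convergence of sample autocorrelations uniformly over lags
for stationary linear processes. \cite{MP} allow local projection horizons of
order $o(T)$ in vector autoregressions. \cite{LR} develop randomization
inference for one unit with a linear impulse response. Each of these restricts
the dynamics of the outcome.

\subsection{Borrowed tools}

Grouping a sum by martingale increments goes back to \cite{Gordin}. Lemma
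\ref{L:split} combines a Bessel inequality for almost orthogonal vectors, in
the style of \cite{Bellman}, with the smoothness of $\ell^k$ \citep{Pinelis}.
Bounding tails through Gaussian truncated moments follows \cite{Eaton} and
\cite{Bentkus}. The logarithm in Theorem \ref{T:sum} reflects the size of
random trigonometric polynomials found by \cite{SZ}. The lower bounds use the
van Trees inequality and Talagrand's minoration, both stated where they are
applied.

\section{Conclusion}\label{S:con}

Randomization alone controls the errors of a whole estimated impulse response.
Under the fair coin, the worst case cost of the largest error is asymptotically
that of the longest lag, and the total squared error costs a logarithm more.

Our results concern effects weighted by the design, and Example \ref{Ex:1}
shows that they fail for arbitrary weights. The exact constant and the matching
logarithmic lower bound are proved for the fair coin only. The band protects
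against the worst carryover, so it can be wide when carryover is mild, and we
have not computed $C$ or $r_0$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{L:split}}\label{P:split}

Fix $s$. Define $\F_{s-1}$-measurable vectors, indexed by $0\le j<P$, by
\[
d_s(j)=\tau_{s+j,j},\qquad g_p(j)=\sqrt{\frac v{p+r}}\,Z_{s+j-p}1_{j<p}.
\]
By (\ref{E:rep}), the coefficient of $D_s$ in $x_p$ is
$\mu_{s,p}\sqrt{v/(p+r)}+\langle d_s,g_p\rangle$, and $g_0=0$.

\emph{Almost orthogonality.} For $1\le p\le p'\le P$,
\[
\langle g_p,g_{p'}\rangle=\frac v{\sqrt{(p+r)(p'+r)}}
\sum_{i=s-p}^{s-1}Z_iZ_{i-(p'-p)}.
\]
For $p\ne p'$ put $\Gamma_{pp'}=\langle g_p,g_{p'}\rangle$. Define
$\Gamma_{pp}$ by the same formula, with $Z_i^2-\E(Z_i^2\mid\F_{i-1})$ in place
of $Z_i^2$. Then $\|g_p\|^2\le1+\Gamma_{pp}$. In both cases the sum consists of
$p$ martingale differences bounded by $v^{-2}$. Azuma's inequality gives, for
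$p\le p'$,
\[
\Pr\{|\Gamma_{pp'}|>(p'+r)^{-2/5}\}\le2\exp\{-v^2(p'+r)^{1/5}/2\}.
\]
Let $L$ be the largest $p'$ for which this event occurs for some $p\le p'$,
with $L=0$ if there is none. It is $\F_{s-1}$-measurable, and
\[
\E L^2\le\sum_{n\ge1}2n^3\exp\{-v^2(n+r)^{1/5}/2\}\le Cr^{-1/5}.
\]
On the remaining lags $J=\{L+1,\dots,P\}$ we have
\[
\sum_{p,p'\in J}|\Gamma_{pp'}|^{10}\le2\sum_{n>r}n^{-3}\le r^{-2}.
\]

\emph{Splitting.} By H\"older's inequality, every $u\in\mathbb R^J$ satisfies
\[
\Big\|\sum_{p\in J}u_pg_p\Big\|^2
\le\|u\|^2+\sum_{p,p'\in J}|u_pu_{p'}\Gamma_{pp'}|
\le\|u\|^2+r^{-1/5}\|u\|_{10/9}^2.
\]
Hence $y=(\langle d_s,g_p\rangle)_{p\in J}$ obeys
$\langle u,y\rangle\le\|d_s\|(\|u\|+r^{-1/10}\|u\|_{10/9})$ for all $u$. The
right side is the support function of the compact convex set
\[
\{h+h':\ \|h\|\le\|d_s\|,\ \|h'\|_{10}\le r^{-1/10}\|d_s\|\}.
\]
So $y$ lies in this set. Choose a representation $y=h_s+h_s'$ on each of the
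finitely many atoms of $\F_{s-1}$, and extend both vectors by zero outside $J$.
This defines $U$.

\emph{The remainder.} We have $R=\sum_sD_sk_s$, where $k_s$ is
$\F_{s-1}$-measurable and is the sum of three vectors. The first is $h_s'$. The
second has entries $\langle d_s,g_p\rangle1_{p\le L}$, each at most $C\sqrt p$
in size because $|\tau_{t,j}|\le2$. Its $\ell^{10}$ norm is at most $CL$. The
third has entries $\mu_{s,p}\sqrt{v/(p+r)}$ and $\ell^{10}$ norm at most
$Cr^{-2/5}$. Therefore
\[
\E\|k_s\|_{10}^2\le Cr^{-1/5}(1+\E\|d_s\|^2),
\]
and $\sum_s\E\|d_s\|^2\le T/v$ by (\ref{E:budget}). The second derivative of
$\|\cdot\|_{10}^2$ in a direction $\xi$ is at most $18\|\xi\|_{10}^2$. So
martingale differences in any dimension satisfy
$\E\|\sum\xi_s\|_{10}^2\le9\sum\E\|\xi_s\|_{10}^2$ \citep{Pinelis}. As
$|D_s|\le1$ and $\|R\|_\infty\le\|R\|_{10}$, the lemma follows.
\hfill$\square$

\subsection{Proof of Theorem \ref{T:clt}}\label{P:clt}

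For fixed $p$, the increments in (\ref{E:rep}) are bounded uniformly in $T$.
A martingale array with uniformly vanishing increments, whose conditional
variance converges in probability to a constant, is asymptotically normal with
that variance \citep[Corollary 3.1]{HH}. By (\ref{E:stab}) and the
Cram\'er-Wold device, the finite dimensional distributions converge. Theorem
\ref{T:max} gives
\[
\E\sup_{p>k}\omega_p^2M_p^2/T\le C\sup_{p>k}\omega_p^2(p+1).
\]
If $\omega_p\sqrt p\to0$, this tends to zero as $k\to\infty$, uniformly in $T$.
That proves tightness in $c_0$, and so the first claim.

Otherwise there are $\delta>0$ and $p_T\to\infty$ with $p_T\le\sqrt T$ and
$\omega_{p_T}\sqrt{p_T}\ge\delta$ for all large $T$. Use Example \ref{Ex:2} at
lag $p_T$. The coordinate $\omega_{p_T}M_{p_T}/\sqrt T$ does not tend to zero
in probability, so tightness in $c_0$ fails.

To check (\ref{E:stab}), fix $k$ and take $p_T>k$. For all but $o(T)$ times
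$s$, the times $s-1,\dots,s+k$ lie in one block of the example. For these $s$
the outcomes $Y_s,\dots,Y_{s+k}$ are $\F_{s-1}$-measurable, so
$\kappa_{s,p}=4Y_{s+p}$ for $p\le k$. The summand in (\ref{E:stab}) is then
$4\eps_{s+p-p_T}\eps_{s+p'-p_T}$. This equals 4 if $p=p'$, and is centered and
uncorrelated over $s$ otherwise. The other summands are bounded, so
(\ref{E:stab}) holds with $\Omega=4I$. \hfill$\square$

\subsection{Proof of Theorem \ref{T:band}}\label{P:band}

We first show that, for suitable losses, dividing a unit of variance among many
coordinates is no worse than giving all of it to one.

\begin{lemma}\label{L:gauss}
Let $\xi_1,\dots,\xi_T$ be martingale differences in $\mathbb R^n$ with sum $X$.
Suppose that $\|\xi_s\|\le\eta$ and $\sum_s\E(\|\xi_s\|^2\mid\F_{s-1})\le1$.
Let $f$ be even and twice differentiable with $f(0)=0$. Suppose $f''$ is
nonnegative, nondecreasing on $[0,\infty)$ and $\Lambda$-Lipschitz. Then
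\[
\sum_{p=1}^n\E f(X_p)\le\E f(G)+\Lambda\eta.
\]
\end{lemma}

Proof. Let $\phi(t,z)=\E f(z+\sqrt t\,G)$, and let primes denote derivatives in
$z$. Then $2\partial_t\phi=\phi''$. The function $\phi''(t,\cdot)$ is
nonnegative and $\Lambda$-Lipschitz. It is smallest at zero, since
$\Pr(|z+\sqrt t\,G|>u)$ is for every $u$. Define
\[
\Phi(t,x)=\phi(t,0)+\sum_p\{\phi(t,x_p)-\phi(t,0)\}.
\]
Each difference $\phi''(t,x_p)-\phi''(t,0)$ is nonnegative, so
\begin{equation}\label{E:heat}
2\partial_t\Phi(t,x)\ge\max_p\phi''(t,x_p)\ge0.
\end{equation}
Put $\delta_s=\E(\|\xi_s\|^2\mid\F_{s-1})\le\eta^2$ and
$t_s=1-\sum_{i\le s}\delta_i$. With $x=\sum_{i<s}\xi_i$, a Taylor expansion in
each coordinate gives
\[
\E\{\Phi(t_s,x+\xi_s)\mid\F_{s-1}\}-\Phi(t_s,x)
\le\tfrac12\delta_s\max_p\phi''(t_s,x_p)+\tfrac16\Lambda\eta\delta_s.
\]
Also $|\phi''(t,z)-\phi''(t_s,z)|\le\Lambda\eta$ for $t\in[t_s,t_{s-1}]$, so
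(\ref{E:heat}) gives
\[
\Phi(t_{s-1},x)-\Phi(t_s,x)\ge
\tfrac12\delta_s\Big\{\max_p\phi''(t_s,x_p)-\Lambda\eta\Big\}.
\]
Subtracting and summing over $s$, we get
$\E\Phi(t_T,X)\le\Phi(1,0)+\Lambda\eta$. Finally $\Phi(1,0)=\E f(G)$, and
$\Phi(t_T,X)\ge\Phi(0,X)=\sum_pf(X_p)$ by (\ref{E:heat}). \hfill$\square$
\medskip

Now take $x=U+R$ from Lemma \ref{L:split}. The total conditional variance of
$U$ satisfies
\[
Q=\sum_s\pi_s(1-\pi_s)\|h_s\|^2\le\sum_tA_t,\qquad
A_t=\sum_{s=\max(1,t-P+1)}^tA_{s,t},
\]
where $A_{s,t}=\pi_s(1-\pi_s)\tau_{t,t-s}^2$ is $\F_{s-1}$-measurable. By the
proof of Lemma \ref{L:rep},
$\E(\sum_{i=s}^tA_{i,t}\mid\F_{s-1})=\Var(Y_t\mid\F_{s-1})\le1$. Since
$A_t^2\le2\sum_sA_{s,t}\sum_{i\ge s}A_{i,t}$, it follows that $\E A_t^2\le2$.
Further, for every constant $y$,
\[
\E(A_t\mid\F_{t-P})=\Var(Y_t\mid\F_{t-P})\le\E\{(Y_t-y)^2\mid\F_{t-P}\}.
\]
By (\ref{E:res}), the sums of $A_t$, $Y_t$ and $Y_t^2$ each differ from the
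sums of their means given $\F_{t-P}$ by $O_p(\sqrt{PT})$. So
$Q\le\sum_t(Y_t-y)^2+o_p(T)$ uniformly in $|y|\le1$. Taking $y=\bar Y$ gives
$Q\le\gamma^2T+o_p(T)$.

Choose $\gamma'>\gamma$ and $c'\in(a,c)$ such that $c'\gamma'<c\gamma$ and
$\alpha'=\E(|G|-a)_+^2/(c'-a)^2<\alpha$. Stop $U/(\gamma'\sqrt T)$ before its
total conditional variance exceeds one. With probability tending to one this
changes nothing. The increments have norm at most $2\sqrt{P/T}/\gamma'\to0$.
Apply Lemma \ref{L:gauss}, with $f''$ rising linearly from 0 to 2 on
$[a-\delta,a]$ and constant on the rest of $[0,\infty)$. Then
$(|z|-a)_+^2\le f(z)\le(|z|-a+\delta)_+^2$. Markov's inequality, followed by
$\delta\downarrow0$, gives
\[
\limsup_T\Pr(\|U\|_\infty>c'\gamma'\sqrt T)\le\alpha'.
\]
Put $\Delta=(c\gamma-c'\gamma')/2$. By Lemma \ref{L:split},
$\Pr(\|R\|_\infty>\Delta\sqrt T)\le Cr^{-1/5}\Delta^{-2}$, which is at most
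$\alpha-\alpha'$ for $r\ge r_0$. So
$\|x\|_\infty\le(c\gamma-\Delta)\sqrt T$ with limiting probability at least
$1-\alpha$. This proves both claims. \hfill$\square$

\subsection{Proof of Theorem \ref{T:sup}}\label{P:sup}

We bound $\R_{\rm last}$ below by a Bayes risk. Let $k=\lceil\sqrt P\rceil$,
$N=\lfloor T/P\rfloor-1$ and $\delta=N^{-1/3}$. Draw $\theta$ from the density
$g(\theta)=\delta^{-1}\cos^2\{\pi\theta/(2\delta)\}$ on $[-\delta,\delta]$.
Given $\theta$, draw independent $B_b\sim\text{Bernoulli}(|\theta|)$ and fair
signs $\xi_b$, for $b=1,\dots,N$.

We build the potential outcomes recursively along each treatment path. Block
$b$ consists of the times $bP+1,\dots,(b+1)P$. Outcomes are zero outside the
blocks and at the first $k$ times of each block. Given the observed history at
time $bP$, each value of the next $k$ treatments has probability at most
$(1-v)^k$. Assigning these values one at a time to the lighter of two sets
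yields a sign $\beta_b$. It is a function of the observed history at time
$bP+k$, and $|\E(\beta_b\mid\F_{bP})|\le(1-v)^k$. At the other $P-k$ times of
the block set
\[
Y_t=\eps_{t-P}\chi_b,\qquad \chi_b=B_b\,\sgn(\theta)+(1-B_b)\xi_b\beta_b.
\]

Given $\theta$ and the observed history at time $bP+k$, $\chi_b$ is a sign with
mean $\theta$. By Assumption \ref{A:1}, the likelihood of the data is therefore
proportional to $\prod_b(1+\theta\chi_b)$, with information
$I(\theta)=N/(1-\theta^2)$. The van Trees inequality \citep{Gill} states that
every estimator obeys
\[
\E(\check\theta-\theta)^2\ge\frac1{\E I(\theta)+\int g'^2/g}
\ge\frac1{N/(1-\delta^2)+\pi^2/\delta^2}=\frac{1-o(1)}N.
\]

It remains to compare $\theta$ with the estimand. At the nonzero outcomes of
block $b$ we have $\hat\tau_{t,P}=|Z_{t-P}|\chi_b$ and $t-P\le bP$. Holding the
potential outcomes fixed and using $\E(|Z_s|\mid\F_{s-1})=2$, we get
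\[
\frac{(T-P)\bar\tau_P}{2(P-k)N}
=\frac1N\sum_bB_b\,\sgn(\theta)+\frac1N\sum_b(1-B_b)\xi_b\psi_b.
\]
Here $\psi_b$ is the average of $\E(|Z_{t-P}|\beta_b\mid\F_{t-P-1})/2$ over
those times, so $|\psi_b|\le(1-v)^k$. It is determined by $\theta$, $W_{1:bP}$
and the draws for earlier blocks, all of which are independent of $\xi_b$.
Hence the terms of the second sum are orthogonal. The first average differs
from $\theta$ by at most $\delta/N$ in mean square, and the second has mean
square at most $(1-v)^{2k}/N$. Both are $o(1/N)$. By the triangle inequality,
\[
\R_{\rm last}\ge\Big\{\frac{2(P-k)N}{T-P}\Big\}^2\frac{1-o(1)}N
=\{4-o(1)\}\frac PT.\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{T:sum}}\label{P:sum}

Vectors in this proof are indexed by $0\le p\le P$. As $T-p\sim T$ uniformly
in $p$, we can work with the totals $(T-p)\bar\tau_p$ and divide the risks by
$T^2$ at the end.

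\emph{Upper bounds.} Let $\mathcal G_b=\F_{bP}$ and
$\Theta_b=\sum_{t\in I_b}(\tau_{t,p})_p$. Both $\Theta_b$ and $V_b^\lambda$ are
$\mathcal G_b$-measurable. We have
$\E(V_b^\infty-\Theta_b\mid\mathcal G_{b-2})=0$, and (\ref{E:budget}) gives
$\E\|\Theta_b\|^2\le P^2/v$.

Azuma's inequality for the real and imaginary parts gives, for each $\zeta$,
\[
\Pr(|\mathcal Z_b(\zeta)|^2>uP\mid\mathcal G_{b-2})\le4\exp(-v^2u/8).
\]
Integrating, for $\lambda\ge1$,
\begin{equation}\label{E:tail}
\E\big(|\mathcal Z_b(\zeta)|^21_{|\mathcal Z_b(\zeta)|^2>\lambda P}
\mid\mathcal G_{b-2}\big)\le P\epsilon_\lambda,\qquad
\epsilon_\lambda=C\lambda\exp(-v^2\lambda/8).
\end{equation}
Since $\int|\mathcal Y_b|^2\le P$, Bessel's inequality gives
$\|V_b^\lambda\|^2\le\lambda P^2$.

To bound the bias from trimming, let $u$ be a $\mathcal G_{b-2}$-measurable
unit vector and $u(\zeta)=\sum_pu_p\zeta^{-p}$. By the Cauchy-Schwarz
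inequality,
\[
\langle u,V_b^\infty-V_b^\lambda\rangle^2
\le P\int|u(\zeta)|^2|\mathcal Z_b|^21_{|\mathcal Z_b|^2>\lambda P}.
\]
By (\ref{E:tail}), the conditional mean of the right side is at most
$P^2\epsilon_\lambda$. Choosing $u$ in the direction of the bias shows that
$\|\E(V_b^\lambda-\Theta_b\mid\mathcal G_{b-2})\|\le P\sqrt{\epsilon_\lambda}$.
There are at most $2T/P$ blocks. Applying (\ref{E:res}) with $k=2$ to the
centered terms,
\[
\E\Big\|\sum_b(V_b^\lambda-\Theta_b)\Big\|^2\le CTP\lambda+CT^2\epsilon_\lambda.
\]
For $\lambda=8v^{-2}\log(T/P)$ this is at most $CTP\log(T/P)$.

The untrimmed estimator has no bias. Using $|\mathcal Y_b|\le P$ and
(\ref{E:tail}) with $\lambda=8v^{-2}\log P$,
\[
\E\|V_b^\infty\|^2\le\E\int|\mathcal Y_b\mathcal Z_b|^2
\le\lambda P^2+P^3\epsilon_\lambda\le CP^2\log P.
\]
Then (\ref{E:res}) bounds its total error by $CTP\log P$.

\emph{A family of fair coin experiments.} Below, $c>0$ is an absolute constant
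that may change. Let $n=\lfloor P/2\rfloor$ and $N=\lfloor T/(2n)\rfloor$, and
take $2\le m<n/2$. Cut time into $N$ consecutive blocks of length $2n$, with
zero outcomes afterwards. Within block $b$, number the times $1,\dots,2n$ and
put
\[
H_k=\sqrt{2/n}\sum_{s=1}^n\eps_s\cos(2\pi ks/n),\qquad k=1,\dots,m.
\]
Let $K$ be the smallest maximizer of $|H_k|$, and let $\sgn(0)=1$. Given signs
$\xi_{b,k}$, the first $n$ outcomes of the block are zero and
\[
Y_{n+t}=\xi_{b,K}\,\sgn(H_K)\cos(2\pi Kt/n),\qquad t=1,\dots,n.
\]

We use the minoration for Bernoulli processes in \citet[Section 5.3]{Tal}. If
vectors $y_1,\dots,y_m$ are at least $a$ apart in Euclidean distance and have
entries bounded in size by $a'$, then
\[
\E\max_k\langle\eps,y_k\rangle\ge c\min(a\sqrt{\log m},\,a^2/a').
\]
Our vectors are orthonormal with entries at most $\sqrt{2/n}$ in size, so
$\E|H_K|\ge c\sqrt{\log m}$.

From now on, $V_b$ and $\Theta_b$ denote the sums of $(\hat\tau_{t,p})_p$ and
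$(\tau_{t,p})_p$ over these new blocks. By (\ref{E:budget}),
$\E\|\Theta_b\|^2\le4n^2$. The mean of $V_b$, given the first $n$ treatments of
its block, is $\xi_{b,K}X$, where
\[
X_p=2\,\sgn(H_K)\sum_{\substack{1\le s,t\le n\\ n+t-s=p}}
\eps_s\cos(2\pi Kt/n).
\]
Let $e_k$ be the unit vector with entries $n^{-1/2}\cos(2\pi kp/n)1_{p<2n}$.
The identity
\[
\sum_{t=1}^n\cos(2\pi kt/n)\cos\{2\pi k(t-s)/n\}=(n/2)\cos(2\pi ks/n)
\]
gives $\langle X,e_K\rangle=n|H_K|/\sqrt2$. With $u_k=\E(X1_{K=k})$, we
conclude that
\begin{equation}\label{E:peak}
\E\|X\|^2\ge cn^2\log m,\qquad
\sum_k\|u_k\|\ge\sum_k\langle u_k,e_k\rangle\ge cn\sqrt{\log m}.
\end{equation}

\emph{Lower bound for $\htau$.} Take $m=\lfloor(n-1)/2\rfloor$ and independent
fair signs $\xi_{b,k}$. The vector $V_b-\Theta_b$ is linear in the signs of
block $b$ and does not involve the others, so these vectors are orthogonal. By
Jensen's inequality and (\ref{E:peak}), their sum has mean square at least
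$N(cn\sqrt{\log m}-2n)^2\ge cTP\log P$ for large $P$. Some fixed choice of
signs does at least as badly.

\emph{Lower bound for all estimators.} Take
$m=\min(N,\lfloor(n-1)/2\rfloor)$, which tends to infinity. Draw
$\theta_1,\dots,\theta_m$ independently and uniformly on $[-1,1]$. Given these,
draw independent signs $\xi_{b,k}$ with means $\theta_k$. Each $\Theta_b$
depends only on the treatments and signs of its own block. So, given $\theta$,
the $\Theta_b$ are independent with mean $\sum_k\theta_ku_k$, and
\begin{equation}\label{E:close}
\E\Big\|\sum_b\Theta_b-N\sum_k\theta_ku_k\Big\|^2\le4Nn^2.
\end{equation}

The data amount to the treatments and one sign $\xi_{b,K}$ from each block. Let
$n_k$ be the number of blocks with $K=k$. Under the posterior, the
$(1+\theta_k)/2$ are independent beta variables. Given the treatments, the
expected posterior variance of $\theta_k$ is $2/\{3(n_k+2)\}$. The Bayes risk
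for $N\sum_k\theta_ku_k$ is therefore
\[
\frac{2N^2}3\,\E\sum_k\frac{\|u_k\|^2}{n_k+2}
\ge\frac{2N^2}3\,\frac{(\sum_k\|u_k\|)^2}{N+2m}\ge cNn^2\log m,
\]
by the Cauchy-Schwarz inequality, $\sum_kn_k=N$ and (\ref{E:peak}). This
dominates (\ref{E:close}). So the Bayes risk for
$\sum_b\Theta_b=((T-p)\bar\tau_p)_p$ is also at least $cNn^2\log m$, which has
order $TP\log\min(P,T/P)$. The better of $\htau$ and $\tilde\tau$ gives the
matching upper bound. \hfill$\square$

\end{document}
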